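\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Consistency and Oracle Properties\\
for Regularized Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regularized nonlinear regression, consistency and oracle properties are
usually derived from uniform convergence of the Hessian of the sum of squares.
We give a short proof of the theorems of Yoon et al.\ that omits this step.
First, we linearize the rescaled gradient, using a Lipschitz bound, a variance
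identity and one finite net. Second, we read off root-$n$ consistency, sparsity
and asymptotic normality from this single estimate. One of the four original
conditions on the regression function is dropped, and the only probabilistic
limit theorem used is that of Lindeberg and Feller. Third, we show that the
omitted step cannot be justified: the Hessian need not converge uniformly under
the original hypotheses. The printed statement needs two corrections, namely a
misprinted variance and a local uniformity of the penalty condition that the
original proof uses tacitly. We prove that this uniformity is necessary, so no
penalty for which the original theorems are valid is lost.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a nonlinear model has more parameters than the data can determine well, a
penalty can be used to hold some of them at nominal values while the others are
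fitted. The procedure has the oracle properties if it finds the right subset with
probability tending to one and estimates it as accurately, to first order, as if
the subset had been known.

To fix the setting, let $x_1,x_2,\ldots$ be a deterministic sequence of inputs and
\[
 y_i=f(x_i;\theta_0)+\epsilon_i,\qquad i=1,\ldots,n,
\]
where the $\epsilon_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$.
The dimension $p$ of $\theta_0$ is fixed. Its first $s$ coordinates are nonzero and
the others vanish. Yoon et al.\ \cite{yoon} stated root-$n$ consistency and oracle
properties for least squares with a general penalty in this model, and applied the
method to head-neck position tracking.

The pattern for such results was set by Fan and Li \cite{fanli}. They compare the
objective on a small sphere with its value at the center, and then examine the
first-order conditions. Their expansions use bounds on third derivatives of a
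log-likelihood. Johnson, Lin and Zeng \cite{jlz}, whose penalty conditions are
adopted in \cite{yoon}, treat general estimating functions but take their uniform
asymptotic linearity as a hypothesis. For nonlinear regression, that linearity is
the main thing to be proved. The classical route of Jennrich \cite{jennrich} and Wu
\cite{wu} passes through the uniform law of large numbers
\begin{equation}\label{eq:ulln}
 \sup_{\|\theta-\theta_0\|\le\delta}\Bigl|\frac1n\sum_{i=1}^n\epsilon_i
 \frac{\partial^2f(x_i;\theta)}{\partial\theta_k\partial\theta_l}\Bigr|
 \stackrel{p}{\longrightarrow}0,
\end{equation}
for which Wu uses a strong law in a space of continuous functions. The proof in
\cite{yoon} follows this route and refers to \cite{wu} for \eqref{eq:ulln}. You et
al.\ \cite{you} extend the results to dependent errors, assuming that $f$ is $C^2$
on a compact set of inputs and parameters. Another route uses chaining
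inequalities, as in Pollard and Radchenko \cite{pr} for nonlinear least squares and
Gauss and Nagler \cite{gn} for estimating equations of growing dimension.

Our objective is a complete proof that needs neither \eqref{eq:ulln} nor chaining.
On the scale $n^{-1/2}$, the random remainder in the \emph{gradient} has variance
$O(1/n)$ at each point, and the assumed bound on second derivatives makes it
Lipschitz with an $O_p(1)$ constant. One finite net therefore controls it. The net
argument is classical (see Newey \cite{newey}), as is the rescaling (see Knight and
Fu \cite{kf}), and the final deductions follow \cite{fanli,jlz}. The simplification
consists in applying the net to the rescaled gradient, where the hypotheses already
supply the equicontinuity that the Hessian lacks.

This paper makes three contributions. First, it proves the results of \cite{yoon},
stated in Section~\ref{sec:theory}, from one elementary lemma and with one
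hypothesis fewer. Next, Section~\ref{sec:hessian} shows that \eqref{eq:ulln} can
fail under the hypotheses of \cite{yoon}, so the shorter proof also closes a gap.
Finally, Section~\ref{sec:pointwise} shows that the penalty condition of
\cite{yoon} is insufficient if read pointwise, and that the reading used here is the
weakest possible.

\section{Consistency and Oracle Properties}\label{sec:theory}

We study local minimizers of
\begin{equation}\label{eq:Q}
 Q_n(\theta)=S_n(\theta)+n\sum_{k=1}^p p_{\lambda_n}(|\theta_k|),\qquad
 S_n(\theta)=\sum_{i=1}^n\bigl(y_i-f(x_i;\theta)\bigr)^2 .
\end{equation}
As usual, a penalty $p_{\lambda_n}$ is a continuous nonnegative function on
$[0,\infty)$ with $p_{\lambda_n}(0)=0$ and with a continuous derivative
$q_{\lambda_n}$ on $(0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm of a
vector and the Frobenius norm of a matrix,
$\epsilon=(\epsilon_1,\ldots,\epsilon_n)^T$, and $\dot F(\theta)$ for the
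$n\times p$ matrix with entries $\partial f(x_i;\theta)/\partial\theta_k$.

\begin{assumption}[Nonlinear function]\label{as:f}
For some $\delta>0$:
\begin{enumerate}
\item The ball $\|\theta-\theta_0\|\le\delta$ lies in the interior of the parameter
set, and every $f(x_i;\cdot)$ is twice differentiable on it.
\item $n^{-1}\dot F(\theta_0)^T\dot F(\theta_0)\to\Gamma$, a positive definite matrix.
\item $\limsup_n n^{-1}\sum_{i=1}^nL_i^2<\infty$, where
$\displaystyle L_i^2=\sum_{k,l}\sup_{\|\theta-\theta_0\|\le\delta}
\Bigl(\frac{\partial^2f(x_i;\theta)}{\partial\theta_k\partial\theta_l}\Bigr)^2$.
\end{enumerate}
\end{assumption}

These are conditions 1, 2 and 4 of Assumption 1 in \cite{yoon}. Its condition 3, on
uniform convergence of $\dot F(\theta)^T\dot F(\theta)$, is not needed. We decrease
$\delta$ so that $\delta<|\theta_{0k}|$ for all $k\le s$.

\begin{assumption}[Penalty function]\label{as:p}
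For every $M>0$:
\begin{enumerate}
\item $n^{1/2}\sup_{|u|\le M}\bigl|q_{\lambda_n}(|\theta_{0k}|+n^{-1/2}u)\bigr|\to0$
for each $k\le s$.
\item $m_n(M):=n^{1/2}\inf_{0<t\le Mn^{-1/2}}q_{\lambda_n}(t)\to\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:penalty}
In \cite{yoon}, the first condition is printed as
\begin{equation}\label{eq:printed}
 n^{1/2}q_{\lambda_n}(t)\to0\quad\text{and}\quad q'_{\lambda_n}(t)\to0
 \qquad\text{for each fixed }t>0,
\end{equation}
but it is applied at points that move with $n$ (term $\mathbb C$ in Appendix A
there), that is, in the form of Assumption~\ref{as:p}-(1). This form follows from
\eqref{eq:printed} if either limit is locally uniform in $t$; for the second limit,
use the mean value theorem. It also follows from \eqref{eq:printed} alone for every
concave or convex penalty, since then
$|q_{\lambda_n}|\le|q_{\lambda_n}(t/2)|+|q_{\lambda_n}(2t)|$ on $[t/2,2t]$. For
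arbitrary penalties it cannot be weakened, by Proposition~\ref{prop:nec} below.
\end{remark}

Put $\theta(v)=\theta_0+n^{-1/2}v$, and collect the smooth terms of $Q_n$ in
\[
 U_n(v)=S_n(\theta(v))+n\sum_{k\le s}p_{\lambda_n}(|\theta_k(v)|),
 \quad\text{so that}\quad
 Q_n(\theta(v))=U_n(v)+n\sum_{k>s}p_{\lambda_n}(n^{-1/2}|v_k|).
\]
Let $W_n=n^{-1/2}\dot F(\theta_0)^T\epsilon$ and
\[
 \Delta_n(\rho)=\sup_{\|v\|\le\rho}\bigl\|\nabla U_n(v)-2(\Gamma v-W_n)\bigr\|,
\]
with $\Delta_n(\rho)=\infty$ if $\rho>\delta n^{1/2}$. Both theorems rest on the
following lemma.

\begin{lemma}\label{lem:lin}
Under Assumptions~\ref{as:f} and~\ref{as:p}-(1), $W_n=O_p(1)$, and
$\Delta_n(\rho_n)\stackrel{p}{\to}0$ for every sequence of random radii
$\rho_n=O_p(1)$.
\end{lemma}

The first theorem contains Lemma 1 and Theorem 1 of \cite{yoon}.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:f} and~\ref{as:p}-(1), there is a sequence $\hat\theta$
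with $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$ that is a local minimizer of $Q_n$ with
probability tending to one. Moreover, for each $\eta>0$ there is a $C>0$ such that,
for all large $n$,
\[
 P\Bigl(\inf_{\|v\|=C}Q_n(\theta_0+n^{-1/2}v)>Q_n(\theta_0)\Bigr)>1-\eta .
\]
\end{theorem}

The second is the oracle theorem, Theorem 2 of \cite{yoon}. A subscript $(1)$
denotes the first $s$ coordinates of a vector, and $\Gamma_{11}$ is the leading
$s\times s$ block of $\Gamma$.

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:f} and~\ref{as:p} hold. Let $\hat\theta$ be any
root-$n$-consistent sequence that is a local minimizer of $Q_n$ with probability
tending to one. Then:
\begin{itemize}
\item[(i)] $P(\hat\theta_k\ne0)\to0$ for $s<k\le p$.
\item[(ii)] With
$b_n=\bigl(q_{\lambda_n}(|\theta_{0k}|)\sgn\theta_{0k}\bigr)_{k\le s}$,
\[
 n^{1/2}(2\Gamma_{11})\bigl(\hat\theta_{(1)}-\theta_{0(1)}+(2\Gamma_{11})^{-1}b_n\bigr)
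 \stackrel{d}{\longrightarrow}N(0,4\sigma^2\Gamma_{11}).
\]
\end{itemize}
\end{theorem}

The covariance $2\sigma^2\Gamma_{11}$ in the statement in \cite{yoon} is a misprint;
the proof there also ends with $4\sigma^2\Gamma_{11}$.

Appendices~\ref{app:lem}, \ref{app:cons} and~\ref{app:oracle} contain the complete
proofs of these three results. They do not depend on the next section.

\section{Application to Specific Penalties and Models}\label{sec:app}

We check the standard penalties, and then give two examples that explain our
departures from \cite{yoon}.

\subsection{Standard penalties}

For SCAD and the hard thresholding penalty, $q_{\lambda_n}$ is at least $\lambda_n$
on $(0,\lambda_n/2]$ and vanishes beyond a fixed multiple of $\lambda_n$. Thus
Assumption~\ref{as:p} holds if $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. The
Lasso satisfies Assumption~\ref{as:p}-(1) if $n^{1/2}\lambda_n\to0$.

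The proofs are unchanged if the penalty depends on $k$ and on the data, provided the
limits in Assumption~\ref{as:p} hold in probability, the first for $k\le s$ and the
second for $k>s$. This covers the adaptive Lasso \cite{zou}, with penalty
$\lambda_nt/|\tilde\theta_k|$, when the pilot estimator $\tilde\theta$ is
root-$n$-consistent with nonzero entries, $n^{1/2}\lambda_n\to0$ and
$n\lambda_n\to\infty$.

\subsection{A model whose Hessian does not converge uniformly}\label{sec:hessian}

Let $p=1$, $\theta_0=0$ and $x_i=4^{-i}$, let the $\epsilon_i$ be fair random signs,
and put
\[
 f_i(\theta)=f(x_i;\theta)=\theta-4x_i^2\cos(\theta/x_i),\qquad|\theta|\le1 .
\]
Then $|f_i'-1|\le4^{1-i}$ and $f_i''(\theta)=4\cos(4^i\theta)$. Hence all four
conditions of Assumption 1 in \cite{yoon} hold, with $\Gamma=1$.

The set $\{\theta\in\mathbb R:\epsilon_i\cos(4^i\theta)\ge1/2\}$ consists of closed
intervals of length $\ell_i=(2\pi/3)4^{-i}$, repeated with period $3\ell_i$. Every
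closed interval of length $\ell_{i-1}=4\ell_i$ contains one of them. Let
$m=O(\log n)$ be the first index with $\ell_m\le n^{-1/2}$. Nested intervals inside
$[0,\ell_m]$ yield a point $\theta^*\in[0,n^{-1/2}]$ with
$\epsilon_if_i''(\theta^*)\ge2$ for $m<i\le n$. For every realization of the errors,
therefore,
\[
 \frac1n\sum_{i=1}^n\epsilon_if_i''(\theta^*)\ge2-\frac{6m}{n},
 \qquad\text{and hence}\qquad \frac{S_n''(\theta^*)}{2n}\le-1+o(1).
\]
So \eqref{eq:ulln} fails, and $S_n$ is not even convex on $[0,n^{-1/2}]$.
Theorems~\ref{thm:cons} and~\ref{thm:oracle} nevertheless apply to this model.

\subsection{Necessity of the penalty condition}\label{sec:pointwise}

Let $f(x_i;\theta)=\theta$, $\theta_0=1$ and $\epsilon_i\sim N(0,1)$, so that
$W_n\sim N(0,1)$. For $\alpha\in\{1/2,1\}$, take the penalty with derivative
\[
 q_{\lambda_n}(t)=e^{-n^{1/2}t}+2n^{1/2}(t-1)^2e^{-n^{\alpha}(t-1)^2}.
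\]
It satisfies \eqref{eq:printed} and Assumption~\ref{as:p}-(2). Uniformly for bounded
$v$,
\[
 \tfrac12U_n'(v)=v+v^2\exp(-n^{\alpha-1}v^2)-W_n+o(1).
\]
If $\alpha=1/2$, a root-$n$-consistent local minimizer $\theta(\hat v)$ would satisfy
$\hat v+\hat v^2=W_n+o_p(1)$. This is impossible, since the left side is at least
$-1/4$. If $\alpha=1$, then with probability tending to one $U_n'$ is negative at
$W_n-1$ and positive at $W_n+1$, so such a minimizer exists. Any limit $V$ of
$\hat v$ in distribution satisfies $V+V^2e^{-V^2}\sim N(0,1)$, and taking means shows
that $V$ is not centered normal. Thus both Theorem~\ref{thm:cons} and
Theorem~\ref{thm:oracle}(ii) can fail if \eqref{eq:printed} is only pointwise.

In fact Assumption~\ref{as:p}-(1) is forced by the conclusions, already in Gaussian
linear models.

\begin{proposition}\label{prop:nec}
Let a deterministic penalty satisfy \eqref{eq:printed}, and let $p=1$ and
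$\theta_0>0$. Suppose that, for every $a>0$, the conclusions of
Theorems~\ref{thm:cons} and~\ref{thm:oracle}(ii) hold in the model
$f(x_i;\theta)=a\theta$, $\epsilon_i\sim N(0,a^2)$. Then Assumption~\ref{as:p}-(1)
holds at $\theta_0$.
\end{proposition}

The proof is in Appendix~\ref{app:nec}.

\section{Discussion}

The proof in \cite{yoon} expands $S_n$ to second order, splits the random Hessian
into three terms, and leaves the hardest of them to \cite{wu}. It also uses a central
limit theorem to obtain consistency, and further Hessian expansions for sparsity and
normality. Here the Hessian of $S_n$ does not occur in the proof. Second derivatives
of $f$ serve only to give the Lipschitz bound \eqref{eq:lip}, and the second
derivative of the penalty is never used. The uniform linearity assumed in \cite{jlz}
is proved by the single inequality \eqref{eq:net}.

This makes it easy to see what each conclusion requires of the errors.
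Lemma~\ref{lem:lin} uses them only through \eqref{eq:var}, where upper bounds
suffice. Consequently Theorem~\ref{thm:cons}, Theorem~\ref{thm:oracle}(i) and the
linear representation \eqref{eq:rep} hold for any centered errors whose covariance
matrices have bounded eigenvalues. Independence and identical distribution enter only
in the limit law of $W_n$.

As in \cite{yoon}, the dimension is fixed and the results concern local minimizers.
They do not say which minimizer a numerical algorithm finds.

\section{Conclusions}

Consistency, sparsity and asymptotic normality in regularized nonlinear regression
follow from one elementary linearization of the rescaled gradient. The argument needs
fewer conditions on the model than \cite{yoon}, remains valid when the Hessian does
not converge uniformly, and uses a penalty condition at the nonzero parameters that
cannot be weakened among penalties satisfying \eqref{eq:printed}.

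\begin{appendices}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lem}

Let $J(v)=n^{-1/2}\dot F(\theta(v))$ and
$K^2=\sup_nn^{-1}\sum_{i\le n}L_i^2<\infty$. By the mean value inequality, row $i$ of
$\dot F$ is $L_i$-Lipschitz on the $\delta$-ball. Summing squares over the rows gives
\begin{equation}\label{eq:lip}
 \|J(v)-J(u)\|\le Kn^{-1/2}\|v-u\|\qquad(\|u\|,\|v\|\le\delta n^{1/2}).
\end{equation}
For any deterministic matrix $A$ with $n$ rows,
\begin{equation}\label{eq:var}
 \E\|A^T\epsilon\|^2=\sigma^2\|A\|^2,\qquad\text{and in particular}\qquad
 \E\|\epsilon\|^2=n\sigma^2 .
\end{equation}
Since $\|J(0)\|^2\to\tr\Gamma$, it follows that $W_n=J(0)^T\epsilon=O_p(1)$.

As $P(\Delta_n(\rho_n)>\eta)\le P(\rho_n>C)+P(\Delta_n(C)>\eta)$, it suffices to
treat a fixed ball $B=\{\|v\|\le C\}$, with $n\ge(C/\delta)^2$. The residual vector at
$\theta(v)$ is $\epsilon-\int_0^1J(tv)v\,dt$. Hence
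\[
 \nabla U_n(v)-2(\Gamma v-W_n)
 =\pi_n(v)+2\int_0^1\bigl(J(v)^TJ(tv)-\Gamma\bigr)v\,dt-2R_n(v),
\]
where $\pi_n$ is the gradient of the penalty terms of $U_n$ and
$R_n(v)=(J(v)-J(0))^T\epsilon$.

The first $s$ entries of $\pi_n(v)$ are $\pm n^{1/2}q_{\lambda_n}(|\theta_k(v)|)$ and
the rest vanish, so $\pi_n\to0$ uniformly on $B$ by Assumption~\ref{as:p}-(1). The
integral tends to zero uniformly on $B$ by \eqref{eq:lip} and $J(0)^TJ(0)\to\Gamma$.

For $R_n$, fix $h>0$ and a finite set $G\subset B$, not depending on $n$, such that
every point of $B$ is within distance $h$ of $G$. By \eqref{eq:lip},
\begin{equation}\label{eq:net}
 \sup_{v\in B}\|R_n(v)\|\le Kh\,n^{-1/2}\|\epsilon\|+\sum_{u\in G}\|R_n(u)\| .
\end{equation}
By \eqref{eq:lip} and \eqref{eq:var}, the right side has expectation at most
$\sigma K(h+|G|\,Cn^{-1/2})$. Letting $n\to\infty$ and then $h\to0$ gives
$\E\sup_B\|R_n\|\to0$. \qed

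\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Let $\gamma>0$ be the least eigenvalue of $\Gamma$. The penalty terms with $k>s$ are
nonnegative and vanish at $\theta_0$. So for $\|v\|=\rho\le\delta n^{1/2}$,
\begin{equation}\label{eq:sphere}
 Q_n(\theta(v))-Q_n(\theta_0)\ge\int_0^1v^T\nabla U_n(tv)\,dt
 \ge\rho\bigl(\gamma\rho-2\|W_n\|-\Delta_n(\rho)\bigr).
\end{equation}
Take $\rho_n=(2\|W_n\|+1)/\gamma=O_p(1)$. By Lemma~\ref{lem:lin}, the event
$\Delta_n(\rho_n)<1$ has probability tending to one. On it, the right side of
\eqref{eq:sphere} is positive at $\rho=\rho_n$, so the continuous function
$Q_n(\theta(v))$ attains its minimum over $\|v\|\le\rho_n$ only in the interior. Let
$\hat v$ be the lexicographically first minimizer on this event, and $0$ otherwise.
Then $\hat\theta=\theta(\hat v)$ has the required properties.

For the last assertion, choose $C$ with $\sup_nP(\rho_n>C)<\eta/2$. The right side of
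\eqref{eq:sphere} is positive at $\rho=C$ on the event
$\{\rho_n\le C,\ \Delta_n(C)<1\}$, whose probability exceeds $1-\eta$ for large $n$.
\qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Put $\hat v=n^{1/2}(\hat\theta-\theta_0)=O_p(1)$. We work on the event, of probability
tending to one, that $\hat\theta$ is a local minimizer and
$\|\hat\theta-\theta_0\|<\delta$. Lemma~\ref{lem:lin} with $\rho_n=\|\hat v\|$ gives
\begin{equation}\label{eq:master}
 \nabla U_n(\hat v)=2(\Gamma\hat v-W_n)+o_p(1)=O_p(1).
\end{equation}

\noindent\emph{Proof of (i).}
If $k>s$ and $\hat\theta_k\ne0$, then $\partial Q_n/\partial\theta_k$ exists and
vanishes at $\hat\theta$, so
$|\partial_kU_n(\hat v)|=n^{1/2}|q_{\lambda_n}(|\hat\theta_k|)|$. Thus, for every
$M>0$,
\[
 P(\hat\theta_k\ne0)\le P(\|\hat v\|>M)
 +P\bigl(\|\nabla U_n(\hat v)\|\ge m_n(M)\bigr)+o(1).
\]
The second term tends to zero by \eqref{eq:master} and Assumption~\ref{as:p}-(2). Now
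let $M\to\infty$.

\medskip
\noindent\emph{Proof of (ii).}
For $k\le s$, the first-order condition is $\partial_kU_n(\hat v)=0$. By (i), the
other coordinates of $\hat v$ vanish with probability tending to one. Also
$n^{1/2}b_n\to0$ by Assumption~\ref{as:p}-(1). The first $s$ rows of
\eqref{eq:master} therefore give
\begin{equation}\label{eq:rep}
 2\Gamma_{11}\hat v_{(1)}+n^{1/2}b_n=2W_{n(1)}+o_p(1).
\end{equation}
The left side is the statistic in (ii), so it remains to show
$W_n\stackrel{d}{\to}N(0,\sigma^2\Gamma)$.

The Lindeberg--Feller theorem \cite[Proposition 2.27]{vdv} states that a sum of
independent centered vectors $Y_{ni}$ converges in law to $N(0,\Sigma)$ if its
covariance tends to $\Sigma$ and $\sum_i\E[\|Y_{ni}\|^2;\|Y_{ni}\|>\eta]\to0$ for all
$\eta>0$. Here $Y_{ni}=n^{-1/2}g_i\epsilon_i$ with
$g_i=\nabla_\theta f(x_i;\theta_0)$, and the covariance tends to $\sigma^2\Gamma$. The
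averages $T_n=n^{-1}\sum_{i\le n}\|g_i\|^2$ converge, so
$\|g_n\|^2/n=T_n-(1-1/n)T_{n-1}\to0$. Hence
$\mu_n=n^{-1/2}\max_{i\le n}\|g_i\|\to0$. The Lindeberg sum is at most
$T_n\,\E[\epsilon_1^2;\mu_n|\epsilon_1|>\eta]$, which tends to zero by dominated
convergence. \qed

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Put $r_n(v)=n^{1/2}q_{\lambda_n}(\theta_0+n^{-1/2}v)$, which does not depend on $a$,
and $Z=W_n/a^2\sim N(0,1)$. Then
\[
 U_n'(v)=2a^2(v-Z)+r_n(v).
\]
Since $r_n(0)\to0$, the hypothesis says that root-$n$-consistent local minimizers
$\theta(\hat v)$ exist and that each of them satisfies
$\hat v\stackrel{d}{\to}N(0,1)$.

First, $\inf_I|r_n|\to0$ for every nonempty bounded open interval $I$. Indeed, choose
$D$ with $I\subset[-D,D]$ and $P(|Z|>D)<P(Z\in I)$. For large $n$, there is positive
probability that $\hat v\in I$, $U_n'(\hat v)=0$ and $|Z|\le D$. Hence
$\limsup_n\inf_I|r_n|\le4a^2D$, and $a$ is arbitrary.

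Now take $a=1$ and suppose that Assumption~\ref{as:p}-(1) fails. Along a subsequence
there are $v_n\to v_*$ and $c>0$ with $r_n(v_n)\ge c$; the case $r_n(v_n)\le-c$ is the
mirror image. By the first step, along a further subsequence there are $u_n<v_n$ with
$u_n\to v_*$ and $r_n(u_n)\to0$. The event $c/8<Z-v_*<c/4$ has a fixed positive
probability. On it, $U_n'(u_n)<0<U_n'(v_n)$ for large $n$, so $U_n$ has a local
minimizer in $(u_n,v_n)$. Replace $\hat v$ by this minimizer on that event, along the
subsequence. The resulting sequence is still a root-$n$-consistent local minimizer,
but it gives a fixed positive mass to intervals shrinking to $v_*$. This contradicts
its normal limit. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{fanli} Fan, J., Li, R.: Variable selection via nonconcave penalized
likelihood and its oracle properties. J. Amer. Statist. Assoc. \textbf{96},
1348--1360 (2001)

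\bibitem{gn} Gauss, J., Nagler, T.: Asymptotics for estimating a diverging number of
parameters -- with and without sparsity. arXiv:2411.17395

\bibitem{jennrich} Jennrich, R.I.: Asymptotic properties of non-linear least squares
estimators. Ann. Math. Statist. \textbf{40}, 633--643 (1969)

\bibitem{jlz} Johnson, B.A., Lin, D.Y., Zeng, D.: Penalized estimating functions and
variable selection in semiparametric regression models. J. Amer. Statist. Assoc.
\textbf{103}, 672--680 (2008)

\bibitem{kf} Knight, K., Fu, W.: Asymptotics for lasso-type estimators. Ann. Statist.
\textbf{28}, 1356--1378 (2000)

\bibitem{newey} Newey, W.K.: Uniform convergence in probability and stochastic
equicontinuity. Econometrica \textbf{59}, 1161--1167 (1991)

\bibitem{pr} Pollard, D., Radchenko, P.: Nonlinear least-squares estimation.
J. Multivariate Anal. \textbf{97}, 548--562 (2006)

\bibitem{vdv} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press
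(1998)

\bibitem{wu} Wu, C.-F.: Asymptotic theory of nonlinear least squares estimation. Ann.
Statist. \textbf{9}, 501--513 (1981)

\bibitem{yoon} Yoon, K., You, H., Wu, W.-Y., Lim, C.Y., Choi, J., Boss, C., Ramadan,
A., Popovich Jr., J.M., Cholewicki, J., Reeves, N.P., Radcliffe, C.J.: Regularized
nonlinear regression for simultaneously selecting and estimating key model
parameters. arXiv:2104.11426

\bibitem{you} You, H., Yoon, K., Wu, W.-Y., Choi, J., Lim, C.Y.: Regularized nonlinear
regression with dependent errors and its application to a biomechanical model.
arXiv:2210.13550

\bibitem{zou} Zou, H.: The adaptive lasso and its oracle properties. J. Amer. Statist.
Assoc. \textbf{101}, 1418--1429 (2006)

\end{thebibliography}

\end{document}
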